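Claude

*Autonomous unpublished manuscript*

UDC 519.7

# On the finite convergence of nearest neighbor learning on mistakes with incomplete and false corrections

*Norkin's theorem bounds the number of errors of nearest neighbor learning on disjoint compact classes by the size K of an ε-net. We extend it to intersecting classes and to a teacher who, after an error, only narrows the choice to q labels and who behaves arbitrarily at L unknown steps. A deterministic rule that knows neither K, L nor the separation distance makes at most 2qK + 4qL errors in any metric space. This is optimal within a factor of four. The coefficient of K can be brought arbitrarily close to q, and we determine the resulting cost in the coefficient of L up to an absolute constant. With a finer net, the coefficient of L can instead be brought arbitrarily close to q + 1. No deterministic rule attains either limit.*

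**Keywords:** *nearest neighbor method, learning on mistakes, finite convergence, bandit feedback, false corrections, lower bounds.*

Novikoff's theorem [1] bounds the number of corrections of a perceptron on linearly separable classes. Freund and Schapire [2] extended it to data with exceptions. The nearest neighbor (NN) counterpart of the perceptron is Hart's rule [3], which memorizes only the objects it misclassifies. For compact classes at mutual distance at least $\varepsilon$, Norkin [4, Theorem 1] bounded its number of errors by the total size of $\varepsilon'$-nets of the classes, $\varepsilon'<\varepsilon/2$. Related results appear in [5, 6]. Dasgupta and So [7], working with the rule that memorizes everything, gave a sharper local form: at most one error occurs in any set whose diameter is less than its distance to the other classes.

These results need a teacher who names the correct class and is never wrong. One false label can destroy convergence. Present the point $0$ with label 2, and then the points $3^{-t}$, $t=1,2,\dots$, with label 1. The nearest stored point is always $0$, so every further answer is wrong.

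Weaker teachers have been studied by other means. Pasteris, Hicks and Mavroudis [8, 9] constructed randomized NN rules that see only the loss of their own answer. They allow general losses, but their regret bounds grow as the square root of the number of steps and do not give finite convergence. For $N$ classes, Auer and Long [10] convert an arbitrary learner into a deterministic one that needs only the replies "right" and "wrong". The conversion costs a factor of order $N\log N$ and may use exponentially many copies of the learner. Randomization reduces the factor to order $N$ [11, 12]. Bounds with false labels for abstract hypothesis classes are given in [10, 13], by rules that are not efficient in general.

In this paper we obtain efficient deterministic NN rules for which the number of errors stays finite and has optimal order. Discarding stored objects that cause errors is an old heuristic [14]. The closest rigorous precedent for our erasing step is the rule of Blanchard [15], which erases an object after a fixed number of uses and is asymptotically consistent on noiseless data.

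The learning process is as follows. At step $t$ an object $x_t$ arrives, and the learner answers with a label $a_t\in\{1,\dots,N\}$. The teacher has a hidden nonempty set $Y_t$ of acceptable labels. If $a_t\notin Y_t$, an *error* occurs, and the teacher reveals a list $S_t$ with

$$Y_t\subseteq S_t,\qquad a_t\notin S_t,\qquad |S_t|\le q .$$

The teacher of [4] has $q=1$. A teacher who says only "right" or "wrong" has $q=N-1$, and $S_t$ then consists of all labels except $a_t$. We write $M$ for the total number of errors on a finite or infinite sequence. Our first rule answers with the label that has been ruled out farthest from the current object, and it erases records that are blamed too often.

**Assumption 1** (with parameters $K$, $L$ and $\lambda\ge1$).

The objects are points of a metric space $(X,d)$.

At most $L$ steps are *exceptional*. Nothing is assumed about their objects or their sets $Y_t$. The other steps are *regular*.

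The regular steps are partitioned into at most $K$ *cells*. For a cell $U$, put $\operatorname{diam}U=\sup_{s,t\in U}d(x_s,x_t)$.

Each cell $U$ has a label $y_U$ such that $y_U\in Y_s$ whenever $s$ is regular and $d(x_s,x_t)\le\lambda\operatorname{diam}U$ for some $t\in U$.

**Algorithm 1** (learning with erasing; the parameter $\ell>q$ is an integer or $\infty$).

*Step 0 (Initialization).* The memory is empty. It will hold records $(x_s,S_s)$. A record *excludes* a label $y$ if $y\notin S_s$.

*Step 1 (Distances).* For each label $y$, let $\rho_t(y)$ be the distance from $x_t$ to the nearest record excluding $y$. Put $\rho_t(y)=\infty$ if there is none.

*Step 2 (Answer).* Answer with any $a_t$ maximizing $\rho_t(y)$. If it is accepted, return to Step 1 with the next object.

*Step 3 (Penalties).* For each $y\in S_t$ with $\rho_t(y)<\infty$, select one nearest record excluding $y$. Every selected record receives one penalty, even if it was selected for several labels. Erase the records that have accumulated $\ell$ penalties.

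*Step 4 (Replenishment).* Add the record $(x_t,S_t)$ with no penalties, and return to Step 1 with the next object.

**Theorem 1.** *Let Assumption 1 hold with $\lambda=1$. For finite $\ell>q$, Algorithm 1 satisfies*

$$M\le\frac{\ell}{\ell-q}\,(qK+\ell L).\tag{1}$$

*In particular, $M\le 2qK+4qL$ for $\ell=2q$. If $L=0$ and $\ell=\infty$, then $M\le qK$.*

*Remark 1.* The algorithm does not use the cells or the exceptional steps, so (1) holds for every admissible choice of them at once. It stores at most $M$ records and computes one distance per record at each step.

*Remark 2.* For $q=1$, Step 2 is the NN rule, and ties may be resolved against the learner. With $\ell=\infty$ we obtain the algorithm of [4], started from an empty memory. The case $q=1$, $L=0$, $\ell=\infty$ of Theorem 1 is thus the known bound [4, 7].

**Consequence 1.** *Let $C=C_1\cup\dots\cup C_N$ be compact. Suppose that at all but $L$ steps $x_t\in C$ and $Y_t=\{n:x_t\in C_n\}$.*

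*(i) If the classes are at mutual distance at least $\varepsilon>0$, then (1) holds with $K$ equal to the total size of their $\varepsilon'$-nets, $\varepsilon'<\varepsilon/2$.*

*(ii) If the classes may intersect, but their interiors relative to $C$ cover $C$, then (1) holds with a finite $K$ depending only on the classes.*

*In both cases, for finite $\ell$, the memory eventually stops changing and all later answers are accepted.*

For (i), group the regular steps by class and nearest point of that class's net. These cells have diameter at most $2\varepsilon'<\varepsilon$. For (ii), Lebesgue's lemma gives $\varepsilon>0$ such that every open ball of radius $\varepsilon$ in $C$ lies in some class. Group the regular steps by the nearest point of a finite $\varepsilon'$-net in $C$ with $3\varepsilon'<\varepsilon$. Every object within $\operatorname{diam}U$ of an object of $U$ is within $3\varepsilon'$ of the corresponding net point, so a label $y_U$ exists.

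**Proof of Theorem 1.** It suffices to count the errors in an arbitrary finite initial part of the sequence. A record is called regular or exceptional according to the step that created it.

Consider an error at a regular step $t\in U$. Then $y_U\in Y_t\subseteq S_t$. Call the error *induced* if the record selected for $y_U$ in Step 3 is exceptional. Otherwise, including when no record excludes $y_U$, call it *proper*.

We claim that at a proper error no record from $U$ in the memory excludes $a_t$. If no record excludes $y_U$, then $\rho_t(a_t)=\rho_t(y_U)=\infty$ and the claim holds. Otherwise the selected record comes from a regular step $s$ with $y_U\notin S_s$, hence $y_U\notin Y_s$. Assumption 1 gives

$$\rho_t(a_t)\ge\rho_t(y_U)=d(x_s,x_t)>\operatorname{diam}U,$$

and the claim follows.

Let $t_1<\dots<t_j$ be the proper errors in $U$ whose records are still in the memory at the end. By the claim, $a_{t_i}$ belongs to $S_{t_1},\dots,S_{t_{i-1}}$. It does not belong to $S_{t_i}$, whereas $y_U$ belongs to all these lists. Hence $a_{t_2},\dots,a_{t_j},y_U$ are distinct elements of $S_{t_1}$, and $j\le q$. So at most $qK$ records of proper errors survive. If $L=0$ and $\ell=\infty$, all errors are proper and nothing is erased, which gives $M\le qK$.

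Now let $\ell$ be finite. Write $M=P+I+E$, where $P$, $I$ and $E\le L$ count the proper, induced and exceptional errors. Each induced error penalizes an exceptional record. These records therefore receive at least $I$ penalties, and $I\le\ell E$. At least $P-qK$ records of proper errors have been erased, each after $\ell$ penalties. Since an error issues at most $q$ penalties,

$$\ell(P-qK)+I\le qM .$$

Consequently,

$$\ell M=\ell P+\ell I+\ell E\le \ell qK+qM+(\ell-1)I+\ell E\le \ell qK+qM+\ell^2L ,$$

which is (1). ∎

**The case of frequent false corrections.**

The coefficient of $L$ in (1) is at least $4q$. When $L$ is large compared with $K$, it is better to keep few representatives and let each revise its own list of labels.

**Assumption 2.**

Assumption 1 holds with $\lambda=18$. In the situations of Consequence 1, this is achieved by taking a finer net.

**Algorithm 2** (learning with centers; the parameter $k>2(q+1)$ is an integer).

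*Step 0 (Initialization).* There are no stored objects and no centers. Each center $c$ will carry a nonempty list of labels $V(c)$.

*Step 1 (Answer).* Answer with any label from the list of a center nearest to $x_t$, or with any label if there are no centers. If the answer is accepted, pass to the next object.

*Step 2 (Replenishment).* Store $x_t$, counting coincident objects separately. If fewer than $k$ objects are stored, pass to the next object. Otherwise let $W$ consist of $k$ stored objects nearest to $x_t$, including $x_t$, and put $\rho=\max_{w\in W}d(x_t,w)$.

*Step 3 (Opening a center).* If no center lies within distance $9\rho$ of $x_t$, find for each $w\in W$ the least radius $\operatorname{rad}(w)$ of a closed ball about $w$ containing more than $k/2$ members of $W$. Open a center at a minimizer of $\operatorname{rad}$, give it the full list of labels, and pass to the next object.

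*Step 4 (Revising a list).* Otherwise let $c$ be the center that gave the answer, and replace $V(c)$ by $V(c)\cap S_t$. If the result is empty, reset $V(c)$ to the full list. Pass to the next object.

**Theorem 2.** *Under Assumption 2, Algorithm 2 satisfies*

$$M\le\frac{q+1}{1-2(q+1)/k}\,(L+kK).\tag{2}$$

*Remark 3.* For $q=1$, $K\ge1$ and $k=8+\lceil\sqrt{L/K}\rceil$, inequality (2) gives $M\le2L+12\sqrt{KL}+36K$. This has the form of the bound in [13] for binary hypothesis classes of Littlestone dimension $K$. Here it holds for any number of labels, and a step requires $O(M+k^2)$ distance evaluations. We do not claim that the coefficient of $K$ in (2) is optimal.

*Remark 4.* The count of centers below is an online counterpart of a result of Jung, Kannan and Lutz [16]. They serve each point of a fixed finite set by a center within a constant multiple of its distance to its $k$-th nearest neighbor.

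**Proof.** Again consider a finite initial part of the sequence. Let $m$ be the number of centers. We first show that

$$m\le 2M/k.\tag{3}$$

Let $z_i,\rho_i,W_i,c_i$ be the presented object, the radius, the set and the center at the $i$-th opening. Then $c_i\in W_i$, the set $W_i$ lies within $\rho_i$ of $z_i$, and

$$d(z_j,c_i)>9\rho_j\qquad(i<j).\tag{4}$$

Add the sets $W_m,W_{m-1},\dots,W_1$, in this order, as edges of an initially empty hypergraph whose vertices are the objects they cover. The *root* of a connected component is the least index of its edges. We show by induction that a component with root $j$ lies within $3\rho_j$ of $z_j$.

Suppose $W_i$ is being added and meets a component $Q$ with root $j>i$ at an object $p$. By (4),

$$9\rho_j<d(z_j,p)+d(p,c_i)\le3\rho_j+2\rho_i .$$

Thus $6\rho_j<2\rho_i$. Every object of $Q$ is within $6\rho_j$ of $p$, hence within $3\rho_i$ of $z_i$. Components that do not meet $W_i$ are unchanged, so the induction is complete.

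Moreover, such a component $Q$ contains at most $k/2$ members of $W_i$. Otherwise, with radii computed in $W_i$, we have $\operatorname{rad}(c_i)\le\operatorname{rad}(p)\le6\rho_j$. The members of $W_i$ within $6\rho_j$ of $c_i$ and the members of $W_i$ in $Q$ then form two majorities, so they share an object. This gives $d(z_j,c_i)\le3\rho_j+6\rho_j$, contrary to (4).

Consider the quantity

$$\Phi=\frac2k\,(\text{number of vertices})-(\text{number of components}).$$

If $W_i$ meets $h$ components, it adds at least $k-hk/2$ vertices and changes the number of components by $1-h$. So $\Phi$ increases by at least $(2-h)-(1-h)=1$. It starts at zero and ends at a value at most $2M/k$. This proves (3).

Among the errors that open no center, call an error *ordinary* if its step is regular and at least $k$ objects from its cell are stored, including the current one. Call the others *special*. There are at most $L+kK$ special errors, and they include all errors before the first opening. At an ordinary error $t\in U$ we have $\rho\le\operatorname{diam}U$. Since no center is opened, the answering center is within $9\operatorname{diam}U$ of $x_t$.

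Divide the revisions of each center into phases, each ending with a reset. The first revision of a phase leaves at most $q$ labels, and every later one removes at least the rejected answer. A completed phase therefore has at most $q+1$ errors, and an unfinished phase has at most $q$.

Every completed phase contains a special error. Indeed, suppose all its errors are ordinary, and choose among them a step $t$ whose cell $U$ has the largest diameter. All objects of the phase are within $9\operatorname{diam}U$ of the center, hence within $18\operatorname{diam}U$ of $x_t$. By Assumption 2, all their lists contain $y_U$, so no reset can occur.

Counting the openings, the unfinished phases and the remaining errors, we obtain

$$M\le m+qm+(q+1)(L+kK).$$

Together with (3), this gives (2). ∎

**The case of an arbitrary deterministic rule.**

Let $\alpha,\beta\ge0$. We say that a rule has the *guarantee* $(\alpha,\beta)$ for a given $\lambda$ if there is $\gamma\ge0$ such that $M\le\alpha K+\beta L+\gamma$ for all $K,L$ and all sequences satisfying Assumption 1.

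**Theorem 3.** *Let $N=q+1$, and let the teacher say only "right" or "wrong". There is a countable complete metric space in which every deterministic rule has the following properties.*

*(a) For all $K\ge1$, $L\ge0$ and $\lambda\ge1$, it makes $qK+(q+1)L$ errors on some sequence satisfying Assumption 1.*

*(b) If it has the guarantee $(\alpha,\beta)$ for $\lambda=1$, then $(\alpha-q)\beta\ge\max\{q,\;q^2/16\}$.*

*(c) If it has the guarantee $(\alpha,\beta)$ for some $\lambda\ge1$, then $\beta>q+1$.*

*Remark 5.* By (a), the bound $qK$ for $L=0$ is exact, and $2qK+4qL$ is optimal within a factor of four. For $q<\alpha\le2q$, the choice $\ell=q+\lceil q^2/(\alpha-q)\rceil$ in (1) gives the guarantee $(\alpha,\beta)$ with $\beta\le8q^2/(\alpha-q)$. By (b), this is optimal up to an absolute constant. For $q=1$ even the leading constants agree: the best $\beta$ is asymptotic to $1/(\alpha-1)$ as $\alpha\downarrow1$. By (c), the limit $q+1$ of the coefficient of $L$ in (2) cannot be attained.

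*Remark 6.* Part (a) is the standard counting argument; compare [10, 17]. Part (b) uses the familiar bisection strategy for thresholds, and for $q>1$ it uses intersecting classes. Part (c) follows the idea of Spencer's balancing games [18].

**Proof.** Let $X$ consist of the finite sequences $(D_1,\dots,D_n)$, $n\ge1$, where $D_i$ is a vector of $i-1$ rational numbers from $[1,2]$. The distance from such a sequence to its prefix of length $i<n$ is the $i$-th entry of $D_n$. All other pairs of distinct points are at distance 2. Since all nonzero distances lie in $[1,2]$, this is a complete metric. By extending the longest sequence presented so far, we can always present a new point with any prescribed rational distances in $[1,2]$ to the earlier points.

In all constructions every answer is rejected, and $Y_t$ consists of all labels except $a_t$. The rule is deterministic, so each adaptive construction defines a fixed sequence.

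(a) Take $K$ distinct points. Present one of them $q+(q+1)L$ times and each of the others $q$ times. At the first point some label is answered at most $L$ times. Declare those steps exceptional. At each other point some label is never answered. The regular steps at each point thus form a cell of diameter zero.

(b) Fix integers $1\le r\le q$ and $1\le s\le N-r$. Color $r$ labels red and the others blue, and give each step the color of its answer. We present $g$ consecutive groups of $s$ new points.

Before step $t$, choose a rational $\sigma_t\in(1,3/2)$ above the values $\sigma_i$ of all earlier blue steps and below those of all earlier red steps. Likewise choose a rational $\tau_t\in(3/2,2)$ above the earlier red values $\tau_i$ and below the earlier blue ones. By induction these choices are always possible. For $i<t$ prescribe $d(x_i,x_t)$ as follows.

| | $i$ blue | $i$ red |
|---|---|---|
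| same group | $\sigma_t$ | $3/2$ |
| different groups | $2$ | $\tau_t$ |

After all $sg$ steps, let $\sigma^*$ be the maximum of 1 and the blue values $\sigma_t$. Let $\tau^*$ be the maximum of $3/2$ and the red values $\tau_t$. The table gives three facts.

1. The blue points of a group have diameter at most $\sigma^*$, and all other points are farther than $\sigma^*$ from them.
2. A whole group has diameter at most $3/2$, and all other points are farther than $3/2$ from it.
3. The set of all red points has diameter at most $\tau^*<2$. A red point is farther than $\tau^*$ from the blue points of other groups.

Let $R$ be the number of red steps. Some red label is answered at most $R/r$ times. Declare those steps exceptional and put all other steps in one cell. The guarantee gives

$$sg\le\alpha+\beta R/r+\gamma.\tag{5}$$

We now extend the sequence and describe it with no exceptional steps. A group containing a red step has at most $s-1$ blue answers. Put $\theta=1-(s-1)/(N-r)$. By averaging, there is a blue label $y$ such that the groups in which $y$ was never answered contain at least $\theta R$ red steps. Let $H$ be the set of these red steps.

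For each group $G$, the set $G\setminus H$ is either the whole group or its blue part. Add a new point at distance 1 from the points of $G\setminus H$ and at distance 2 from all others. Present it $q-|G\setminus H|$ times, omitting it if this number is zero; note that $s\le q$. Together with $G\setminus H$, this gives $q$ steps, among which some label is never answered. By facts 1 and 2, they form a cell.

The set $H$, if nonempty, is a cell with label $y$. Indeed, by fact 3, every point within $\tau^*$ of a point of $H$ is either red or belongs to a group in which $y$ was never answered.

There are $qg+|H|$ errors and at most $g+1$ cells. Therefore

$$\theta R\le|H|\le(\alpha-q)g+\alpha+\gamma.\tag{6}$$

Combining (5) and (6) and letting $g\to\infty$, we obtain $(\alpha-q)\beta\ge rs\theta$. For $r=q$ and $s=1$, the right side equals $q$. For $r=\lfloor N/2\rfloor$ and $s=\lceil(N-r)/2\rceil$, we have $\theta\ge1/2$ and

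$$rs\theta\ge r(N-r)/4\ge(N^2-1)/16\ge q^2/16 .$$

(c) Suppose the guarantee holds with $\beta\le N$. It then holds with $\beta=N$. Put $b=\alpha+\gamma$, and let $n_y(t)$ count the answers $y$ in the first $t$ steps. Use one cell with the least frequently answered label, declaring the steps with that answer exceptional. This gives $t\le b+N\min_y n_y(t)$. Since $\sum_y n_y(t)=t$, it follows that $|n_y(t)-t/N|\le b$ for all $y$ and $t$. In any $u$ consecutive steps, the number of answers $y$ therefore differs from $u/N$ by at most $2b$.

Take $m$ distinct points and present each once in each of $n$ rounds. Within a round, present points with the same history of answers consecutively. The number of points with any given history of length $i$ differs from $mN^{-i}$ by at most $4b$. This follows by induction on $i$, because $4b/N+2b\le4b$. Hence, for fixed $n$ and $m\to\infty$, the distribution of histories tends to the uniform distribution on $\{1,\dots,N\}^n$.

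Now use one cell for each point, with the label answered least often at that point, and declare the steps with that answer exceptional. Divide the guarantee by $m$ and let $m\to\infty$. We obtain

$$n-N\,\mathbf E\min_y Z_y\le\alpha ,$$

where $Z_y$ counts the occurrences of $y$ among $n$ independent uniform labels. But

$$n-N\min_y Z_y=\sum_y\bigl(Z_y-\min_{y'}Z_{y'}\bigr)\ge|Z_1-Z_2| ,$$

and $\mathbf E|Z_1-Z_2|\to\infty$ as $n\to\infty$ by the central limit theorem. This is a contradiction. ∎

Finite convergence of NN learning on mistakes therefore extends to overlapping classes, incomplete corrections and finitely many false corrections. For deterministic rules, the best possible worst-case number of errors is of order $q(K+L)$.

## REFERENCES

1. Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. Proc. Symposium on the Mathematical Theory of Automata, 12, pp. 615-622.
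2. Freund, Y. & Schapire, R. E. (1999). Large margin classification using the perceptron algorithm. Machine Learning, 37, pp. 277-296.
3. Hart, P. E. (1968). The condensed nearest neighbor rule. IEEE Trans. Inform. Theory, 14, pp. 515-516.
4. Norkin, V. I. (2022). On the finite convergence of the NN classification learning on mistakes. Dopov. Nac. akad. nauk Ukr., No. 1, pp. 34-38.
5. Kulkarni, S. R. & Posner, S. E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. IEEE Trans. Inform. Theory, 41, pp. 1028-1039.
6. Christiansen, E. (2013). An upper bound on prototype set size for condensed nearest neighbor. arXiv:1309.7676.
7. Dasgupta, S. & So, G. (2024). Online consistency of the nearest neighbor rule. arXiv:2410.23644.
8. Pasteris, S., Hicks, C. & Mavroudis, V. (2023). Nearest neighbour with bandit feedback. Advances in Neural Information Processing Systems, 36.
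9. Pasteris, S., Hicks, C. & Mavroudis, V. (2023). A hierarchical nearest neighbour approach to contextual bandits. arXiv:2312.09332.
10. Auer, P. & Long, P. M. (1999). Structural results about on-line learning models with and without queries. Machine Learning, 36, pp. 147-181.
11. Beygelzimer, A., Pál, D., Szörényi, B., Thiruvenkatachari, D., Wei, C.-Y. & Zhang, C. (2019). Bandit multiclass linear classification: efficient algorithms for the separable case. Proc. 36th International Conference on Machine Learning.
12. Filmus, Y., Hanneke, S., Mehalel, I. & Moran, S. (2024). Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453.
13. Filmus, Y., Hanneke, S., Mehalel, I. & Moran, S. (2023). Optimal prediction using expert advice and randomized Littlestone dimension. arXiv:2302.13849.
14. Aha, D. W., Kibler, D. & Albert, M. K. (1991). Instance-based learning algorithms. Machine Learning, 6, pp. 37-66.
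15. Blanchard, M. (2022). Universal online learning: an optimistically universal learning rule. arXiv:2201.05947.
16. Jung, C., Kannan, S. & Lutz, N. (2020). Service in your neighborhood: fairness in center location. Proc. 1st Symposium on Foundations of Responsible Computing.
17. Littlestone, N. & Warmuth, M. K. (1994). The weighted majority algorithm. Information and Computation, 108, pp. 212-261.
18. Spencer, J. (1977). Balancing games. J. Combin. Theory Ser. B, 23, pp. 68-74.
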